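# Generalization of GCN-based Recommender Systems: An Elementary Proof for Inductive and Transductive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Deng, Lian, Wu and Chen (NeurIPS 2022) gave generalization bounds for recommender systems based on graph convolution networks (GCNs). Their proof uses Rademacher complexity and chaining, separately for inductive and transductive learning. For the same model, we give one short argument for both settings. Its only external ingredient is the Hoeffding–Azuma inequality, and it yields a bound for every depth, sample size and train/test split.

We then recover the two published inequalities with their exact constants. This uses a scale condition that the original proof also needs. The transductive inequality additionally uses a balance condition, which holds whenever each part of the split contains at least 1% of the data. Counterexamples show that the published statement is false if either condition is deleted.

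## 1 Introduction

A GCN-based recommender propagates features over a user-item graph and scores each user-item pair by an inner product of embeddings. The main theorem of Deng et al. [1, Proposition 1] bounds the difference between its test and training errors. Its proof combines a covering number estimate with a Rademacher risk bound, a contraction lemma, Massart's lemma and an entropy integral. The last four tools are each needed in an inductive and a transductive version.

The final bound retains the covering number at the finest scale, so chaining gains nothing in its order. This suggests using only that scale. Our contributions are as follows.

- **One proof for both settings.** We show that the scores are Lipschitz in the weights and take a union bound over a single net. None of the four tools is used, nor is the assumption in [1] that the data distribution is symmetric.
- **The published inequalities.** Under the scale and balance conditions of Section 3, both follow by choosing the radius of the net. The inductive constant 24 improves to $\sqrt2$, and one transductive term can be dropped.
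- **The need for conditions.** The printed inductive inequality fails without the scale condition, and the printed transductive inequality fails for very unbalanced splits. Our Theorem 1 remains valid in both situations.

**Related Work.** The model and the plan of tracking the size and change of hidden states come from [1]. Similar recursions were used earlier for recurrent and graph networks [2, 3]. Combining a net with a tail inequality and a union bound is classical [4]. Related arguments for deep networks use rounding [5] or Lipschitz dependence on the parameters in operator norm [6]. Derbeko et al. [7] obtain transductive bounds from tail inequalities for sampling without replacement. The transductive half of our Lemma 2 is a special case of [8, Lemma 2], and we reprove it with the martingale of Serfling [9].

Later analyses of graph learning use entropy integrals for node classification [10], a union bound over a cover for semi-supervised learning [11], and Rademacher complexity for link prediction [12]. They concern other models, and we know of no other proof of the result in [1]. We claim no novelty for the general tools.

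## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $|H|$ for the largest absolute entry of a matrix, and $\odot$ for the entrywise product. Table 1 lists the basic quantities. All norm bounds and Lipschitz constants, as well as $\gamma$, are positive.

Table 1: Basic notation.

| Notation | Meaning |
|---|---|
| $a\in\mathcal U,\ i\in\mathcal I$ | A user and an item. |
| $\tilde A,\ \gamma$ | The graph filter and its largest absolute row sum. |
| $d,\ L$ | The width and depth. |
| $m,\ u$ | The numbers of training and test examples. |
| $B_u,\ B_i$ | Euclidean bounds on user and item features. |
| $B_1,\ B_2,\ b$ | Bounds on the two weight matrices and on hidden entries. |
| $C_\phi,\ C_\ell,\ B$ | Lipschitz constants of the activation and loss, and the loss bound. |

### 2.2 GCN-based Recommendation

The bipartite graph and its features are fixed, and $\tilde A$ vanishes on the user-user and item-item blocks. The rows of $H^0$ are the features. Given a pair $\theta=(W_1,W_2)$ of $d\times d$ matrices, set

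$$H^l=\phi\big(P_\theta(H^{l-1})\big),\qquad P_\theta(H)=(H+\tilde AH)W_1^{T}+(H\odot\tilde AH)W_2^{T}.$$

The score is $f_\theta(a,i)=\langle h_a^L,h_i^L\rangle$, where $h_a^L$ and $h_i^L$ are rows of $H^L$. This is the matrix form of the model analyzed in [1, Appendix B], with shared weights and last-layer embeddings.

An example $(z,z',y)$ consists of two user-item pairs and a label $y\in\{\pm1\}$. Its loss under $f$ is $\ell\big(y(f(z)-f(z'))\big)$.

### 2.3 Assumptions and Learning Settings

Throughout, we make the assumptions used in the proofs of [1].

1. User and item features have Euclidean norms at most $B_u$ and $B_i$, respectively.
2. The activation $\phi$ acts entrywise, is $C_\phi$-Lipschitz, and satisfies $\phi(0)=0$.
3. The loss $\ell:\mathbb R\to[-B,B]$ is $C_\ell$-Lipschitz.
4. The model class is $\mathcal F=\{f_\theta:\theta\in\Theta\}$, where every $\theta\in\Theta$ satisfies $\|W_1\|_2\le B_1$, $\|W_2\|_2\le B_2$, and $|H^l|\le b$ for $0\le l\le L$.

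The entry bound includes the input layer, as it does in [1, Eq. (7)]. Define

$$C=C_\phi\big[(\gamma+1)B_1+\gamma bB_2\big],\qquad q=\frac{C_\phi\gamma bB_2}{C}\in(0,1),$$

$$R=C^{2L}(B_u+B_i)^2,\qquad \Gamma=\sum_{j=0}^{L-1}(2C)^j,\qquad M=\frac{C_\phi R\,\Gamma}{C}.$$

The constants $C$ and $M$ are those of [1]. Let $\hat{\mathcal L}_m(f)$ be the mean training loss.

**Inductive learning.** The $m$ training examples are i.i.d., with expected loss $\mathcal L(f)$. Put

$$\operatorname{gap}(f)=\mathcal L(f)-\hat{\mathcal L}_m(f),\qquad n=m,\qquad \nu=1/m.$$

**Transductive learning.** A fixed set $S$ is split uniformly at random into $m$ training and $u$ test examples, with mean test loss $\mathcal L_u(f)$. Put

$$\operatorname{gap}(f)=\mathcal L_u(f)-\hat{\mathcal L}_m(f),\qquad n=m+u,\qquad \nu=Q_1Q_2,$$

$$Q_1=\frac1m+\frac1u,\qquad Q_2=\frac{n}{(n-\frac12)\big(1-\frac1{2\max(m,u)}\big)}.$$

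## 3 Generalization Bounds

We need one deterministic lemma and one probabilistic lemma.

**Lemma 1 (Size and change of scores).** *Define*

$$\|\theta\|=\max\Big\{\frac{\|W_1\|_2}{B_1},\frac{\|W_2\|_2}{B_2}\Big\},\qquad K=\min\Big\{2^L,\ \max\{16\sqrt d\,\Gamma,\ 2/q\}\Big\}.$$

*For all $\theta,\theta'\in\Theta$ and every user-item pair $z$,*

$$|f_\theta(z)|\le R/4,\qquad |f_\theta(z)-f_{\theta'}(z)|\le KR\,\|\theta-\theta'\|.$$

**Lemma 2 (A single model).** *Fix $f$ whose losses lie in an interval of length $r>0$. In either setting, for every $t>0$,*

$$\Pr\{\operatorname{gap}(f)>t\}\le\exp\Big(-\frac{2t^2}{\nu r^2}\Big).$$

Together they give a bound that needs nothing beyond Assumptions 1–4.

**Theorem 1 (Uniform bound).** *Fix $\eta>0$ and $\delta\in(0,1)$. In either setting, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$\operatorname{gap}(f)\le C_\ell Rd\sqrt{\nu\log\Big(1+\frac{8KR}{\eta}\Big)}+C_\ell\eta+B\sqrt{2\nu\log\frac1\delta}.\tag{1}$$

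To pass to the published formulas, we use the *scale condition*

$$4nM\sqrt d\,\min\{(\gamma+1)B_1,\ \gamma bB_2\}\ge1\tag{S}$$

and, in transductive learning, the *balance condition*

$$nQ_1Q_2\le144.\tag{B}$$

**Proposition 1 (The bounds of Deng et al.).** *Assume (S), fix $\delta\in(0,1)$, and put $X=8nM(\gamma+1)\sqrt{dB_1B_2b}$. In inductive learning, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$\operatorname{gap}(f)\le\frac{24C_\ell}{\sqrt m}Rd\sqrt{2\log X}+\frac{16C_\ell}{m}+4B\sqrt{\frac{2\log(4/\delta)}m}.\tag{2}$$

*In transductive learning, if (B) also holds, then with probability at least $1-\delta$ every $f\in\mathcal F$ satisfies*

$$\begin{aligned}\operatorname{gap}(f)\le{}&\frac{24C_\ell}{\sqrt{m+u}}Rd\sqrt{2\log X}+\frac{4C_\ell\sqrt{2mu}}{(m+u)^2}\\&+Bc_0Q_1\sqrt{\min(m,u)}+2B\sqrt{\frac{Q_1Q_2}{2}\log\frac1\delta},\end{aligned}\tag{3}$$

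*where $c_0=\sqrt{32\log(4e)/3}<5.05$.*

The proposition printed in [1] lists neither condition. In that unrestricted form it is false.

**Proposition 2 (Counterexamples).** *Under Assumptions 1–4, inequality (2) can fail if (S) is omitted. Inequality (3) can fail if (B) is omitted, even when (S) holds.*

**The Role of the Scale Condition.** For a fixed architecture, (S) holds for all large $n$. The proof in [1] needs it too. The second estimate of its Lemma 1, applied at radius $1/n$, replaces two factors of the form $1+x$ by $2x$. This requires $x\ge1$ in both factors, which is exactly (S). That lemma writes a maximum in place of the minimum, and our first counterexample satisfies this weaker requirement.

**The Role of the Split.** Condition (B) holds whenever $\min(m,u)\ge n/100$. Indeed, for $n\ge5$ we then have $nQ_1<102$ and $Q_2\le4/3$. For $n\le4$ we have $nQ_1\le16/3$ and $Q_2\le8/3$.

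In [1], the transductive complexity is defined with the factor $1/m+1/u$ (Definition D.1) but estimated with the factor $1/(m+u)$ (Section D.2). This is why no balance condition appears there. For arbitrary splits, Theorem 1 gives the rate $\sqrt{1/m+1/u}$ up to a logarithmic factor. We do not claim that the thresholds in (S) and (B) are optimal.

## A Proof of Lemma 1

The argument rests on two observations.

- In a suitable norm, users and items can be treated together. Since $P_\theta$ is linear in $\theta$, one estimate controls both the size of a layer and the effect of changing its weights. (Steps 1 and 2)
- When the hidden states are small, the quadratic term no longer amplifies errors. (Step 3)

*Proof.* Let $\|H\|_*=\max_{a\in\mathcal U}\|h_a\|_2+\max_{i\in\mathcal I}\|h_i\|_2$. Working row by row, and using that the graph is bipartite, gives

$$\|\tilde AH\|_*\le\gamma\|H\|_*,\qquad |\tilde AH|\le\gamma|H|,$$

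$$\|G\odot H\|_*\le|G|\,\|H\|_*,\qquad \|HW^T\|_*\le\|W\|_2\|H\|_*.$$

Also $H\odot\tilde AH-G\odot\tilde AG=(H-G)\odot\tilde AH+G\odot\tilde A(H-G)$. Hence, if $|H|,|G|\le\beta b$ with $\beta\le1$, then every pair of matrices $\theta$ satisfies

$$C_\phi\|P_\theta(H)\|_*\le C\,\|\theta\|\,\|H\|_*,\tag{4}$$

$$C_\phi\|P_\theta(H)-P_\theta(G)\|_*\le C(1-q+2q\beta)\,\|\theta\|\,\|H-G\|_*.\tag{5}$$

**Step 1: Size.** On $\Theta$ we have $\|\theta\|\le1$. By (4) and Assumption 2,

$$\|H^l\|_*\le C^l\|H^0\|_*\le C^l(B_u+B_i).\tag{6}$$

Therefore $|f_\theta(a,i)|\le\|h_a^L\|_2\|h_i^L\|_2\le\frac14\|H^L\|_*^2\le R/4$.

**Step 2: Change.** Let $H^l$ and $G^l$ be the states for distinct $\theta,\theta'\in\Theta$, and put

$$D_l=\frac{\|H^l-G^l\|_*}{C^l(B_u+B_i)\|\theta-\theta'\|},\qquad D_0=0.$$

By (6),

$$|f_\theta(a,i)-f_{\theta'}(a,i)|\le\|h_a^L-g_a^L\|_2\|h_i^L\|_2+\|g_a^L\|_2\|h_i^L-g_i^L\|_2\le D_LR\,\|\theta-\theta'\|.$$

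It remains to show that $D_L\le K$. Apply (4)–(6) to the identity

$$P_\theta(H)-P_{\theta'}(G)=P_{\theta-\theta'}(H)+\big[P_{\theta'}(H)-P_{\theta'}(G)\big].$$

Whenever $|H^{l-1}|,|G^{l-1}|\le\beta b$, this gives

$$D_l\le1+(1-q+2q\beta)D_{l-1}.\tag{7}$$

The choice $\beta=1$ is always allowed, so $D_l\le2^l-1$. If $C\ge1$, then $2^L\le2\Gamma$, so $K=2^L$ and we are done.

**Step 3: The case $C<1$.** We show by induction on $l\le L$ that $D_l\le K':=\max\{16\sqrt d\,\Gamma,2/q\}$. If $8\sqrt d\,C^{l-1}>1$, then

$$D_l\le2^l\le16\sqrt d\,(2C)^{l-1}\le K'.$$

Otherwise, (6) and $\|H^0\|_*\le2\sqrt d\,b$ give $|H^{l-1}|,|G^{l-1}|\le b/4$. Then (7) with $\beta=1/4$ yields $D_l\le1+(1-q/2)K'\le K'$. ∎

## B Proof of Lemma 2

The following is the only result that we use without proof.

**Lemma B.1 (Hoeffding–Azuma [13, 14]).** *Let $Z_0,\dots,Z_k$ be a martingale. Suppose that, given the past, $Z_j-Z_{j-1}$ lies in an interval of deterministic length $r_j$. Then for $t>0$,*

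$$\Pr\{Z_k-Z_0>t\}\le\exp\Big(-2t^2\Big/\sum_jr_j^2\Big).$$

*Proof of Lemma 2.* We reveal examples one at a time and let $Z_j$ be the conditional expectation of $\operatorname{gap}(f)$ after $j$ draws. In both settings $Z_0=0$, so it suffices to show that $\sum_jr_j^2\le\nu r^2$.

In inductive learning, reveal the $m$ training examples. Then $r_j=r/m$, as required.

In transductive learning, reveal the smaller part of the split. Write $k=\min(m,u)$ and $k'=n-k$. Let $s$ be the total loss on $S$, and let $s_j$ be the total loss of the first $j$ draws. Then $\operatorname{gap}(f)=\pm Q_1(s_k-ks/n)$, with the sign determined by which part is revealed. Thus

$$Z_j=\pm Q_1\Big(s_j+\frac{k-j}{n-j}(s-s_j)-\frac{ks}{n}\Big).$$

The $j$th loss enters with coefficient $\pm Q_1k'/(n-j)$, so we may take $r_j=rQ_1k'/(n-j)$. Since $p^{-2}\le(p-\frac12)^{-1}-(p+\frac12)^{-1}$ for $p\ge1$,

$$\sum_{j=1}^kr_j^2=(rQ_1k')^2\sum_{p=k'}^{n-1}\frac1{p^2}\le\frac{(rQ_1k')^2\,k}{(k'-\frac12)(n-\frac12)}=r^2Q_1Q_2.$$

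The last equality uses $Q_1kk'=n$. ∎

## C Proof of Theorem 1

We control the gap on a finite net with Lemma 2 and extend the bound to all weights with Lemma 1.

*Proof.* Put $\epsilon=\eta/(4KR)$. Consider any subset of $\Theta$ whose pairwise distances in $\|\cdot\|$ exceed $\epsilon$. The balls of radius $\epsilon/2$ around its points are disjoint and lie in the ball of radius $1+\epsilon/2$ in $\mathbb R^{2d^2}$. Comparing volumes shows that it has at most $N=(1+2/\epsilon)^{2d^2}$ points. Fix a maximal such subset. Every $\theta\in\Theta$ is within $\epsilon$ of this net.

By Lemma 1, the argument of $\ell$ lies in $[-R/2,R/2]$. The losses therefore lie in an interval of length $r=\min\{C_\ell R,2B\}$. By Lemma 2 and a union bound, with probability at least $1-\delta$, every model in the net has gap at most

$$r\sqrt{\frac\nu2\log\frac N\delta}\le C_\ell Rd\sqrt{\nu\log(1+2/\epsilon)}+B\sqrt{2\nu\log\frac1\delta}.$$

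Moving $\theta$ to its nearest net point changes each score by at most $KR\epsilon$. It thus changes each loss by at most $2C_\ell KR\epsilon$, and the gap by at most $4C_\ell KR\epsilon=C_\ell\eta$. This proves (1). ∎

## D Proof of Proposition 1

We compare $K$ with $X$ and then choose $\eta$ in Theorem 1.

*Proof.* Let $Y=4nR\,\Gamma\sqrt d$. Condition (S) says that $qY\ge1$ and $(1-q)Y\ge1$. The larger of these two numbers is at least $Y/2$, so

$$X^2\ge4q(1-q)Y^2\ge2Y\ge4.$$

Since $nR\le Y/4$ and $1/q\le Y$,

$$nKR\le\max\{4Y,\ Y^2/2\}\le2Y^2\le X^4/2.\tag{8}$$

**Inductive learning.** Take $\eta=16/n$. By (8), $1+8KR/\eta\le1+X^4/4\le X^4$, so (1) gives

$$\operatorname{gap}(f)\le2C_\ell Rd\sqrt{\nu\log X}+\frac{16C_\ell}{n}+B\sqrt{2\nu\log\frac1\delta}.\tag{9}$$

With $n=m$ and $\nu=1/m$, this implies (2), even with $\sqrt2$ in place of 24.

**Transductive learning.** The derivation of (9) is also valid here, for every split. To obtain the particular form (3), take $\eta=4\sqrt{2mu}/n^2$. Condition (B) gives $\nu\le144/n$. As $Q_2\ge1$, it also gives $mu\ge n^2/144$, so $\eta\ge\sqrt2/(3n)$. By (8),

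$$1+\frac{8KR}\eta\le1+9X^4\le X^8,\qquad\text{hence}\qquad \nu\log\Big(1+\frac{8KR}\eta\Big)\le\frac{24^2\cdot2\log X}{n}.$$

Substituting in (1) gives (3), even without the term containing $c_0$. ∎

## E Proof of Proposition 2

This section is not needed for the upper bounds. Both counterexamples use a wide one-layer model that memorizes its training set.

*Proof.* **Step 1: Construction.** Take $m=400$, $\delta=1/2$, $J=2m^2$ and $d=J+1$. Let $e_0,\dots,e_J$ be the standard basis of $\mathbb R^d$. Set

$$L=1,\qquad \phi(x)=x,\qquad \ell(x)=\max\{-1,\min\{1,-x\}\},$$

$$B=C_\ell=C_\phi=B_u=B_i=1,\qquad B_1=b=\sqrt d.$$

Create two items $i_\pm$ with features $\pm e_0$. Fix an integer $t\ge1$. For each $1\le j\le J$ and $y\in\{\pm1\}$, create $t$ users of type $(j,y)$ with feature $e_j$. Each such user $a$ contributes two examples to $S$:

$$\big((a,i_+),(a,i_-),y\big)\qquad\text{and}\qquad\big((a,i_-),(a,i_+),-y\big).$$

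Thus $S$ is symmetric and has $4Jt$ elements. In inductive learning, we sample uniformly from $S$.

Join each of these nodes to its own new node on the opposite side, with zero feature. Let $\tilde A$ be the adjacency matrix of this matching. Then $\gamma=1$ and $H^0\odot\tilde AH^0=0$. An original node with feature $x$ and its partner both have embedding $W_1x$. We may therefore take $\Theta=\{\theta:\|\theta\|\le1\}$ for any $B_2>0$.

**Step 2: A large gap.** Since $\ell$ is odd, the losses of types $(j,1)$ and $(j,-1)$ cancel. Every model thus has total loss zero on $S$.

In either setting, two given training draws share an index $j$ with probability at most $1/J$. All training indices are therefore distinct with probability at least $1-m^2/(2J)=3/4$. On this event, choose $\sigma\in\{\pm1\}^d$ with $\sigma_0=1$ and $\sigma_j=y$ for every sampled type $(j,y)$.

The weights $W_1=e_0\sigma^T$ and $W_2=0$ lie in $\Theta$. They give $f(a,i_\pm)=\pm\sigma_j$ for every user $a$ with feature $e_j$, so every training loss equals $-1$. The expected loss is $0$ in inductive learning, and the mean test loss is $m/u$ in transductive learning. Hence $\operatorname{gap}(f)\ge1$ in both settings, on an event of probability at least $3/4>\delta$.

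**Step 3: Failure of (2).** As $B_2$ ranges over $(0,\infty)$, the quantity $X$ increases continuously from $0$ to $\infty$. Choose $B_2$ so that $X=1$. The right side of (2) is then

$$\frac{16}{400}+4\sqrt{\frac{2\log8}{400}}<0.45,$$

which contradicts Step 2. Since $M=4C\ge8\sqrt d$, this example satisfies (S) with the minimum replaced by a maximum.

**Step 4: Failure of (3).** Take $B_2=1$, so that (S) holds, and let $t\to\infty$. Then $u\to\infty$, while $m,d,R$ and $M$ stay fixed. The right side of (3) tends to

$$\frac{c_0+\sqrt{2\log2}}{\sqrt{400}}<0.32.$$

This contradicts Step 2 for all large $t$. ∎
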